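# The Statistical Price of Fair Pre-Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair pre-processor releases one version of the data that serves many tasks and on which no classifier can discriminate. We determine how many samples are needed to build one. We first show that, for every distribution, the finite-sample trade-off between discrimination and distortion is given, up to logarithmic factors and parametric error terms, by the population convex program with one added penalty. An explicit algorithm attains this trade-off. We then find the worst case up to constants. With $k$ classes, excess distortion $\varepsilon$ and discrimination $\delta\le\varepsilon$ require $\Theta_k(\varepsilon^{-(k-1)/2}\delta^{-2})$ samples, whereas post-processing all binary decisions separately requires $O(k\delta^{-2})$. The gap can be exponential in $k$, even when the regression function is known and an exactly fair pre-processor meets every distortion budget. Finally, for binary labels and an unknown regression function, one pre-processor can match the best equalized-odds classifier from a class of VC dimension $d$ at every cost ratio. This takes $\Theta(d\varepsilon^{-2}+\varepsilon^{-5/2})$ samples.

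## 1 Introduction

Automated decisions in lending, hiring and medicine can treat demographic groups unequally. Withholding the sensitive attribute does not prevent this, because other features act as proxies for it. Two standard remedies are to transform the data before a classifier sees them (pre-processing [1–4]) and to correct its scores afterwards (post-processing [5]).

Khodadadian, Ghassami and Kiyavash [6] asked what fairness-accuracy trade-off each remedy attains, and which is stronger. They expressed both trade-offs as convex programs and showed that, under a mild condition, a pre-processor can reproduce any post-processor. Their analysis assumes a known distribution and a single downstream classifier. In practice a pre-processor is learned from a sample, and its purpose is to be released once to many users whom the data owner does not control. Chouldechova and Roth [7] single out guarantees against such users as a challenge for the field.

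In this paper we answer both questions of [6] in that setting. The trade-off acquires one new term, which measures how much the release reveals about an individual input. Because of this term, the comparison reverses.

Optimal fair representations have mostly been characterized for a known distribution [8, 9]. The closest finite-sample work is by Gitiaux and Rangwala [10]. They show that the fairness of a *fixed* encoder can be certified at a rate governed by its $\chi^2$-information, and they give a worst-case converse for deterministic encoders. Practical certificates appear in [11]. These works do not determine what the best *learned* encoder can achieve. For classifiers, guarantees of order $n^{-1/2}$ are known [12, 13].

Our setting is also related to omniprediction, where one predictor serves many losses. Constrained omnipredictors [14] leave each user to enforce fairness. Binary omniprediction takes $\tilde O(\varepsilon^{-2})$ samples [15]. In the multi-class case the exponent grows with $k$, because the label distribution must be learned [16]. Our lower bounds have a different source: they hold when the regression function is known, and they exceed $\varepsilon^{-2}$ already for $k=2$.

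We make the following contributions.

- We characterize the finite-sample trade-off for every distribution, through an algorithm (Theorem 1) and a converse for all learners (Theorem 2). The feature space is arbitrary, and the processor may or may not see the sensitive attribute.
- We determine the minimax sample complexity for each number of classes, without logarithmic factors, and obtain an exponential separation from post-processing (Theorem 3).
- We determine the sample complexity for binary labels in the agnostic model (Theorem 4).

Section 2 gives the model and Section 3 the trade-off. Section 4 compares the two methods, and Section 5 treats the agnostic model. Proofs are in the appendices.

## 2 Model Description

An individual has a sensitive attribute $A\in\{0,1\}$ and an outcome $Y\in[k]$. The processor sees an input $X\in\mathcal X$, which may contain $A$ and has unknown law $\mu$. Write $\eta(a,y|x)=\Pr(A=a,Y=y\mid X=x)$ and $p_y(x)=\Pr(Y=y\mid X=x)$. A *processor* is a channel $K(z|x)$ into a finite set $\mathcal Z$, with output $Z$. Logarithms are natural, and $|\cdot|$ is the Euclidean norm on vectors.

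### 2.1 Accuracy Measure

There are $J$ downstream tasks. Task $j$ has a distortion $d_j(z,y)\in[0,1]$ and a budget $D_j\in[0,1]$. For example, $d_j(z,y)$ may be the loss of the $j$-th user's classifier on input $z$. The *excess distortion* is
$$\mathsf{Exc}(K)=\max_j\big(\mathbb E\,d_j(Z,Y)-D_j\big)_+=\max_{0\le j\le J}\mathbb E\,e_j(X,Z),$$
where $e_0=0$ and $e_j(x,z)=\sum_yp_y(x)d_j(z,y)-D_j\in[-1,1]$.

### 2.2 Discrimination Measure

We use the total variation form of equalized odds from [6], evaluated on the release:
$$\mathsf{Disc}(K)=\sum_yP_Y(y)\,\mathrm{TV}\big(P_{Z|Y=y,A=0},P_{Z|Y=y,A=1}\big).$$
By data processing, this is the largest discrimination of any function of $Z$. With $b=P_{A|Y}$,
$$\mathsf{Disc}(K)=\sum_{z,y}\big|\mathbb E[K(z|X)h_y(X)]\big|,\qquad h_y(x)=\frac12\left(\frac{\eta(0,y|x)}{b(0|y)}-\frac{\eta(1,y|x)}{b(1|y)}\right).\tag{1}$$
We assume $b\ge\gamma>0$, so that $\|h(x)\|_1\le B:=1/(2\gamma)$.

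### 2.3 Learning from Samples

A *learner* maps $n$ independent samples to a processor $\hat K$. The quantities $\mathsf{Disc}(\hat K)$ and $\mathsf{Exc}(\hat K)$ refer to a fresh individual, with $\hat K$ held fixed. The following quantity will govern both of our bounds.

**Definition 1.** For independent $X_1,\dots,X_n\sim\mu$, the *sampling penalty* of $K$ is
$$\rho_n(K)=\frac1n\,\mathbb E\sum_{z,y}\Big(\sum_{i=1}^nK(z|X_i)^2h_y(X_i)^2\Big)^{1/2}.$$

The penalty is convex in $K$. By the Jensen and Cauchy–Schwarz inequalities, $\rho_n(K)\le B\sqrt{k\,e^{I_2}/n}$, where $I_2=2\log\sum_z(\mathbb EK(z|X)^2)^{1/2}$ is Sibson's mutual information of order two. It can be small even when $\mathcal Z$ is huge.

Until Section 5 the score $\eta$ is given, as is common in the analysis of post-processing [13]. The next lemma accounts for estimated inputs.

**Lemma 1.** *(a) Replacing $(h,p)$ by $(\hat h,\hat p)$ changes $\mathsf{Disc}(K)$ and $\rho_n(K)$ by at most $\mathbb E_\mu\|h-\hat h\|_1$, and $\mathsf{Exc}(K)$ by at most $\mathbb E_\mu\|p-\hat p\|_1$, for every $K$.*

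*(b) If $\eta$ is known and $b$ is not, $n$ samples give an $\hat h$ with $\|\hat h(x)\|_1\le B$ whose error $\mathbb E_\mu\|h-\hat h\|_1$ has mean at most $2B\sqrt{2k/n}$.*

The proof is in Appendix A. In Theorems 1 and 2 we therefore treat $h$ as given and take (1) as the definition of $\mathsf{Disc}$.

**Remark 1.** Those two theorems use only the bounds $\|h\|_1\le B$ and $|e_j|\le1$. They also cover demographic parity, equal opportunity, and distortions between $x$ and $z$ as in data repair [2, 3].

## 3 Designing Data Processors from Samples

### 3.1 Pre-processor

Let $c=(z,y)$ range over $N=k|\mathcal Z|$ coordinates, and put
$$L=2\log(enN),\qquad s_n=\sqrt{\log(J+1)/n}.$$
For a distribution $\kappa$ on $\mathcal Z$, let $g(\kappa,x)$ be the vector with entries $g_c(\kappa,x)=\kappa_zh_y(x)$. Fix a price $\alpha>0$ for distortion, and write $\Psi=\mathsf{Disc}+\alpha\,\mathsf{Exc}$.

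**Algorithm 1.** Start from $\lambda_1=0$, $u_0(c)=B/N$, and the uniform distribution $w_1$ on $\{0,\dots,J\}$. For $t=1,\dots,n$:

1. Let $K_t(\cdot|x)$ be the least-norm minimizer, over distributions $\kappa$, of
$$\langle\lambda_t,g(\kappa,x)\rangle+\alpha\sum_{j,z}w_t(j)\kappa_ze_j(x,z)+12\sum_c\sqrt{u_{t-1}(c)^2+g_c(\kappa,x)^2}.$$
2. Read $X_t$. Put $\kappa_t=K_t(\cdot|X_t)$, $g_t=g(\kappa_t,X_t)$ and $r_t(j)=\sum_z\kappa_t(z)e_j(X_t,z)$.
3. Update coordinatewise:
$$u_t=\sqrt{u_{t-1}^2+g_t^2},\qquad\lambda_{t+1}=\mathrm{clip}_{[-1,1]}(\lambda_t+g_t/u_t),\qquad w_{t+1}\propto w_t\,e^{\sqrt2s_nr_t}.$$

Output $\hat K=\frac1n\sum_tK_t$.

Each round, and each later use of $\hat K$, solves one separable convex problem on the simplex. The primal-dual structure follows [17, 18], and the dual updates are AdaGrad [19] and Hedge [20]. The last term of step 1 charges for using rarely used symbols, in the spirit of online covering algorithms [21].

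**Theorem 1.** *For every $\mu$ and every processor $K$, Algorithm 1 satisfies*
$$\mathbb E\,\Psi(\hat K)\le\Psi(K)+12\sqrt L\,\rho_n(K)+3\alpha s_n+12B/n.$$

The proof is in Appendix B. Suppose that some $K$ meets all budgets with $\mathsf{Disc}(K)+\rho_n(K)\le\delta$, where $\delta\ge B/n$. Then the choice $\alpha=\delta\sqrt L/s_n$ gives discrimination $O(\sqrt L\,\delta)$ and excess distortion $O(s_n)$.

### 3.2 Post-processor

A post-processor turns the score $\eta(X)$ into a decision for one task, and only that decision has to be fair. The following baseline is a variant of known bounds [12, 13]. Call a task with two decisions *feasible* if some exactly fair rule meets its budget.

**Proposition 1.** *From one sample of size $n$, one can construct a post-processor $\hat K_{d,D}$ for every feasible task $(d,D)$ so that*
$$\mathbb E\sup_{(d,D)}\big[\mathsf{Disc}(\hat K_{d,D})+\mathsf{Exc}(\hat K_{d,D})\big]\le C_\gamma\sqrt{k/n}.$$

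The proof is in Appendix A.

### 3.3 The Fundamental Limit

No lower bound can hold at a single $\mu$, since a learner could hard-code the answer. We therefore resample $\mu$, using the Bayesian bootstrap [22]. Draw $\xi_1,\dots,\xi_n\sim\mu$ independently, draw $q$ uniformly from the simplex, and set
$$\mu'=\sum_iq_i\delta_{\xi_i}.$$
The learner may know $\mu$. It receives $n$ samples from $\mu'$ and is evaluated on $\mu'$. A second argument will indicate the input law.

**Theorem 2.** *For every $\mu$, every $n$ and every learner, there is a processor $\bar K$ such that*
$$\mathsf{Exc}(\bar K;\mu)\le\mathbb E\,\mathsf{Exc}(\hat K;\mu'),\qquad\mathsf{Disc}(\bar K;\mu)\le\mathbb E\,\mathsf{Disc}(\hat K;\mu'),$$
$$\rho_n(\bar K;\mu)\le4\sqrt L\;\mathbb E\,\mathsf{Disc}(\hat K;\mu')+B/n.$$

Thus a learner can be fair and accurate only if there is a fair and accurate processor with a small sampling penalty. Define the value of the penalized convex program
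$$\mathsf T_n(\mu)=\inf_K\big\{\mathsf{Disc}(K)+\alpha\,\mathsf{Exc}(K)+\rho_n(K)\big\}.$$

**Corollary 1.** *For every $\mu$ and $n$,*
$$\frac{\mathsf T_n(\mu)-B/n}{5\sqrt L}\;\le\;\inf_{\text{learners}}\mathbb E\,\Psi(\hat K;\mu')\;\le\;15\sqrt L\,\mathsf T_n(\mu)+5\alpha s_n+\frac{12B}n.$$
*Algorithm 1 attains the upper bound without knowing $\mu$.*

Both statements are proved in Appendix C. They keep $h$ fixed. Using the group proportions of $\mu'$ instead changes the expected discrimination by at most $4B\sqrt{k/n}$.

## 4 Comparison of Pre- and Post-Processing

We now compute the worst case. The learner knows $\eta$ and the tasks, but neither $\mu$ nor $b$. Call $\mu$ *admissible* if $b\ge\gamma$ and some processor has $\mathsf{Disc}=\mathsf{Exc}=0$. For such $\mu$, the only obstacle is sampling.

Let $n_k(\varepsilon,\delta)$ be the least $n$ with the following property. For every $\mathcal X$, $\eta$, $\mathcal Z$ and finite family of tasks, some learner has $\mathbb E\,\mathsf{Exc}(\hat K)\le\varepsilon$ and $\mathbb E\,\mathsf{Disc}(\hat K)\le\delta$ for all admissible $\mu$.

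**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for $k\ge2$, $\gamma\in(0,\frac12]$ and $0<\delta\le\varepsilon\le c_0/\sqrt k$,*
$$\frac{c_0}{\delta^2}\left(\frac{c_0}{\varepsilon\sqrt k}\right)^{(k-1)/2}\le\;n_k(\varepsilon,\delta)\;\le\;\frac{C_{k,\gamma}}{\delta^2}\left(\frac1\varepsilon\right)^{(k-1)/2}.$$
*The lower bound holds when $X$ contains $A$ and every task is a binary decision. It remains valid if the learner chooses its own finite output alphabet and each user applies the best rule for the true distribution.*

The upper bound is proved in Appendix D and the lower bound in Appendix E. With $\delta=\varepsilon$ and binary decisions, Theorem 3 and Proposition 1 give these sample sizes.

| | Post-processing | Pre-processing |
|---|---|---|
| $k=2$ | $O(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-5/2})$ |
| fixed $k$ | $O(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-(k+3)/2})$ |
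| $\varepsilon=c_0/(4\sqrt k)$ | $O(k^2)$ | at least $2^k$ |

**Remark 2.** The extra samples pay for a release that is fair under every use. A pre-processor that need only be fair at the output of one binary classifier, as in [6], amounts to a single decision rule, and the lower bound does not apply to it.

## 5 Binary Labels in the Agnostic Model

Now let $Y\in\{0,1\}$, let $X$ contain $A$, and let $\eta$ be unknown. Samples are labelled, and each of the four values of $(A,Y)$ has probability at least $\gamma$. Let $\mathcal F$ be a class of classifiers of VC dimension at most $d$, where $d\ge1$.

For $t\in[0,1]$, the cost of a rule is $\mathrm{cost}_t=t\cdot\mathrm{FPR}+(1-t)\cdot\mathrm{FNR}$, a weighted sum of its false positive and false negative rates. Let $\mathcal O_a$ be the closed convex hull of the pairs $(\mathrm{FPR},\mathrm{FNR})$ attained in group $a$ by $\mathcal F$ and the two constant rules. Group-dependent randomization over these rules attains equalized odds precisely on $\mathcal O_0\cap\mathcal O_1$, up to closure [5]. Let $\mathrm{OPT}(t)$ be the least cost on this intersection.

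**Theorem 4.** *From $O_\gamma(d\varepsilon^{-2}+\varepsilon^{-5/2})$ samples, one can learn a processor $\hat K$ and rules $W_t$ on its output such that*
$$\mathbb E\,\mathsf{Disc}(\hat K)\le\varepsilon,\qquad\mathbb E\sup_t\big(\mathrm{cost}_t(W_t\circ\hat K)-\mathrm{OPT}(t)\big)_+\le\varepsilon.$$
*For small $\varepsilon$ and the worst class $\mathcal F$, $\Omega(d\varepsilon^{-2}+\varepsilon^{-5/2})$ samples are necessary.*

The proof is in Appendix F. Training a fair classifier directly takes order $d\varepsilon^{-2}$ samples. Hence pre-processing costs only a constant factor more exactly when $d\gtrsim\varepsilon^{-1/2}$.

## 6 Conclusion

We showed that a penalized convex program describes the finite-sample limit of fair pre-processing, and we computed the worst-case sample complexity. Pre-processing needs polynomially more data than post-processing for binary labels, and exponentially more for many classes. Our results leave open the logarithmic factor in Corollary 1, the regime $\delta>\varepsilon$, and the agnostic model for $k\ge3$. The learner in Theorem 3, unlike Algorithm 1, is not computationally efficient.

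## References

[1] R. Zemel, Y. Wu, K. Swersky, T. Pitassi, C. Dwork. Learning fair representations. ICML, 2013.

[2] M. Feldman, S. Friedler, J. Moeller, C. Scheidegger, S. Venkatasubramanian. Certifying and removing disparate impact. KDD, 2015.

[3] F. Calmon, D. Wei, B. Vinzamuri, K. N. Ramamurthy, K. Varshney. Optimized pre-processing for discrimination prevention. NeurIPS, 2017.

[4] D. Madras, E. Creager, T. Pitassi, R. Zemel. Learning adversarially fair and transferable representations. ICML, 2018.

[5] M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.

[6] S. Khodadadian, A. Ghassami, N. Kiyavash. Impact of data processing on fairness in supervised learning. arXiv:2102.01867.

[7] A. Chouldechova, A. Roth. The frontiers of fairness in machine learning. arXiv:1810.08810.

[8] S. Agarwal, A. Deshpande. On the power of randomization in fair classification and representation. FAccT, 2022.

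[9] M. Kozdoba, B. Perets, S. Mannor. Efficient fairness-performance Pareto front computation. arXiv:2409.17643.

[10] X. Gitiaux, H. Rangwala. Learning smooth and fair representations. arXiv:2006.08788.

[11] N. Jovanović, M. Balunović, D. Dimitrov, M. Vechev. FARE: Provably fair representation learning with practical certificates. arXiv:2210.07213.

[12] B. Woodworth, S. Gunasekar, M. Ohannessian, N. Srebro. Learning non-discriminatory predictors. COLT, 2017.

[13] R. Xian, H. Zhao. A unified post-processing framework for group fairness in classification. arXiv:2405.04025.

[14] L. Hu, I. Livni-Navon, O. Reingold, C. Yang. Omnipredictors for constrained optimization. arXiv:2209.07463.

[15] P. Okoroafor, R. Kleinberg, M. P. Kim. Near-optimal algorithms for omniprediction. FOCS, 2025.

[16] J. Rivkin, P. Okoroafor, M. P. Kim. The sample complexity of multi-class omniprediction. arXiv:2612.32399.

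[17] S. Agrawal, N. Devanur. Fast algorithms for online stochastic convex programming. SODA, 2015.

[18] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. ICML, 2018.

[19] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.

[20] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.

[21] N. Buchbinder, J. Naor. The design of competitive online algorithms via a primal-dual approach. Found. Trends Theor. Comput. Sci., 2009.

[22] D. Rubin. The Bayesian bootstrap. Ann. Statist., 1981.

[23] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[24] A. Rakhlin, K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. COLT, 2017.

[25] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, 1974.

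[26] J. Vaaler. A geometric inequality with applications to linear forms. Pacific J. Math., 1979.

[27] I. Gibbs, R. Tibshirani. Sample-efficient omniprediction for proper losses. Preprint, 2025.

[28] D. Blackwell. Equivalent comparisons of experiments. Ann. Math. Statist., 1953.

[29] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.

# Appendices

We write $\mathbb E_{t-1}$ for expectation given the samples before round $t$. We repeatedly use the following consequence of Hoeffding's lemma [20].

**(M)** If $M$ martingales start at zero and have $n$ increments, each conditionally confined to an interval of length $2$, then the expected maximum of their final values is at most $\sqrt{2n\log M}$.

## A Proofs of Lemma 1 and Proposition 1

**Lemma 1.** Part (a) follows from the triangle inequality, $\sum_zK(z|x)=1$ and $\|\cdot\|_2\le\|\cdot\|_1$.

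For (b), let $\pi=P_{A,Y}$ and $\hat\pi=\frac1n\sum_i\eta(\cdot|X_i)$. Then $\mathbb E\|\hat\pi-\pi\|_1\le\sum_{a,y}\sqrt{\pi(a,y)/n}\le\sqrt{2k/n}$. Let $\tilde b$ be the law of $A$ given $Y$ under $\hat\pi$. Clip it to $[\gamma,1-\gamma]$ and use the result in (1) to define $\hat h$. Clipping moves $\tilde b$ closer to $b$, so
$$\mathbb E_\mu\|h-\hat h\|_1\le B\sum_{a,y}\pi(y)\,|\tilde b(a|y)-b(a|y)|\le2B\|\hat\pi-\pi\|_1.\qquad\square$$

**Proposition 1.** For an acceptance probability $\kappa:\mathcal X\to[0,1]$, put $M(\kappa)=\mathbb E[\kappa(X)\eta(\cdot|X)]\in\mathbb R^{2k}$. For every task, $\mathsf{Disc}+\mathsf{Exc}$ is an $O(B)$-Lipschitz function of $(M(\kappa),M(1))$ in $\ell_1$.

The functional $\langle\lambda,M(\kappa)\rangle$ is maximized by the indicator of $H_\lambda=\{x:\langle\lambda,\eta(\cdot|x)\rangle>0\}$. Hence every $M(\kappa)$ lies in the closed convex hull of the points $M(1_{H_\lambda})$.

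Draw labels for the samples from $\eta$, and let $\hat M$ be the empirical version of $M$. The sets $H_\lambda\times S$, with $S\subseteq\{0,1\}\times[k]$, form a class of VC dimension $O(k)$. Therefore [23]
$$\mathbb E\sup_\lambda\|\hat M(1_{H_\lambda})-M(1_{H_\lambda})\|_1=O(\sqrt{k/n}).$$
This includes $H_\lambda=\mathcal X$ and extends to mixtures. Estimate $b$ by Lemma 1. For each task, minimize the estimated objective over mixtures to within $1/n$. All error bounds are uniform over tasks. $\square$

## B Proof of Theorem 1

**Step 1: a pathwise inequality.** Let $a_1,\dots,a_n$ be real and $v_0>0$. Put $v_t^2=v_{t-1}^2+a_t^2$, $\nu_1=0$ and $\nu_{t+1}=\mathrm{clip}(\nu_t+a_t/v_t)$. For $\nu\in[-1,1]$,
$$(\nu-\nu_t)a_t\le\frac{v_t}2\big[(\nu-\nu_t)^2-(\nu-\nu_{t+1})^2\big]+\frac{a_t^2}{2v_t}.$$
The first terms sum to at most $2v_n$, and $a_t^2/(2v_t)\le v_t-v_{t-1}$. Hence
$$\Big|\sum_ta_t\Big|\le\sum_t\nu_ta_t+3v_n.\tag{2}$$

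**Step 2: discrimination.** We need the inequalities of Lépingle and Davis, and we derive both, the second by the method of [24]. Fix $c$ and omit it from the notation. Put $m_t=\mathbb E_{t-1}g_t$ and $S=(u_n^2+\sum_tm_t^2)^{1/2}$. By Jensen's inequality,
$$\mathbb E_{t-1}u_t-u_{t-1}\ge\sqrt{u_{t-1}^2+m_t^2}-u_{t-1}\ge\frac{m_t^2}{S+u_n}.$$
The right sides sum to $S-u_n$, so $\mathbb ES\le2\mathbb Eu_n$.

Apply (2) to $a_t=g_t-m_t$ with $v_0=u_0$. The $\nu_t$ are predictable and $v_n\le\sqrt2S$, so
$$\mathbb E\Big|\sum_t(g_t-m_t)\Big|\le6\sqrt2\,\mathbb Eu_n\le9\,\mathbb Eu_n.$$
Now apply (2) to $a_t=g_t$, for which $\nu_t=\lambda_t$. Since $n\,\mathsf{Disc}(\hat K)=\sum_c|\sum_tm_t(c)|$, we obtain
$$n\,\mathbb E\,\mathsf{Disc}(\hat K)\le\mathbb E\sum_t\langle\lambda_t,g_t\rangle+12\,\mathbb E\sum_cu_n(c).\tag{3}$$

**Step 3: distortion.** We have $n\,\mathsf{Exc}(\hat K)=\max_j\sum_t\mathbb E_{t-1}r_t(j)$. The regret of Hedge is at most $\sqrt2\,ns_n$ [20], and (M) contributes the same amount. Thus
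$$n\,\mathbb E\,\mathsf{Exc}(\hat K)\le\mathbb E\sum_t\langle w_t,r_t\rangle+3ns_n.\tag{4}$$

**Step 4: comparison with $K$.** Let $f_t(\kappa)$ be the linear part of the objective of Algorithm 1 at $x=X_t$. Then $f_t(\kappa_t)=\langle\lambda_t,g_t\rangle+\alpha\langle w_t,r_t\rangle$. Put $\kappa_t^*=K(\cdot|X_t)$ and $g_t^*=g(\kappa_t^*,X_t)$. First-order optimality of $\kappa_t$ gives
$$f_t(\kappa_t)+12\sum_c\frac{g_t(c)^2}{u_t(c)}\le f_t(\kappa_t^*)+12\sum_c\frac{g_t(c)g_t^*(c)}{u_t(c)}.$$
In each coordinate,
$$\sum_t\frac{g_t^2}{u_t}\ge u_n-u_0,\qquad\sum_t\frac{g_t^2}{u_t^2}\le\log\frac{u_n^2}{u_0^2}\le\log(1+nN^2)\le L.$$
Summing over $t$ and using Cauchy–Schwarz,
$$\sum_tf_t(\kappa_t)+12\sum_cu_n(c)\le\sum_tf_t(\kappa_t^*)+12B+12\sqrt L\sum_c\Big(\sum_tg_t^*(c)^2\Big)^{1/2}.$$
Because $X_t$ is independent of $(\lambda_t,w_t)$, we have $\mathbb Ef_t(\kappa_t^*)\le\Psi(K)$. Taking expectations and combining with (3) and (4) proves the theorem. $\square$

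## C Proofs of Theorem 2 and Corollary 1

**Lemma 2.** *For every bounded $\varphi\ge0$ there is a $\psi:\mathcal X\to[0,1]$ with $n\mathbb E_\mu\psi^2\le1$ and $\mathbb E(\sum_i\varphi(X_i)^2)^{1/2}\le n\mathbb E_\mu[\varphi\psi]$.*

*Proof.* If $n\mu(\varphi>0)\le1$, take $\psi=1\{\varphi>0\}$. Otherwise, by continuity, choose $\tau>0$ so that $\psi=\min(1,\varphi/\tau)$ has $n\mathbb E\psi^2=1$. Since $\varphi=\tau\psi+(\varphi-\tau)_+$, the triangle and Jensen inequalities bound the left side by
$$\tau+n\mathbb E(\varphi-\tau)_+=n\mathbb E\big[\tau\psi^2+(\varphi-\tau)_+\big]=n\mathbb E[\varphi\psi].\qquad\square$$

**Step 1: the average processor.** Define
$$\bar K(z|x)=\sum_i\mathbb E\big[q_i\hat K(z|\xi_i)\mid\xi_i=x\big].$$
This is a channel, because $q$ is independent of the $\xi_i$. For every bounded $f$,
$$\mathbb E_\mu[\bar K(z|X)f(X)]=\mathbb E\sum_iq_i\hat K(z|\xi_i)f(\xi_i).\tag{5}$$
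The claims about $\mathsf{Exc}$ and $\mathsf{Disc}$ follow from (5) and Jensen's inequality.

**Step 2: posterior fluctuations.** Generate each sample by drawing an index from $q$, and let $n_i$ count the draws of index $i$. Let $\mathcal G$ be generated by the $\xi_i$, the drawn indices and the learner's randomness (which includes any labels drawn from $\eta$). The numbers $g_i(c)=\hat K(z|\xi_i)h_y(\xi_i)$ are $\mathcal G$-measurable.

Given $\mathcal G$, the vector $q$ is Dirichlet with parameters $1+n_i$. So $q_i=\Gamma_i/\Gamma$, where $\Gamma_i$ is a sum of $1+n_i$ independent standard exponentials. The total $\Gamma=\sum_i\Gamma_i$ has mean $2n$ and is independent of $q$.

For independent standard exponentials $E_l,E_l'$, random signs $\epsilon_l$ and real $a_l$,
$$\mathbb E\Big|\sum_lE_la_l\Big|\ge\frac12\mathbb E\Big|\sum_l(E_l-E_l')a_l\Big|\ge\frac12\mathbb E\Big|\sum_l\epsilon_la_l\Big|\ge\frac{|a|}{2\sqrt2}.$$
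The second step uses symmetry and $\mathbb E|E_l-E_l'|=1$. The third is Khintchine's inequality. Since $\mathbb E[q_i|\mathcal G]=(1+n_i)/(2n)$, for each $c$ we get
$$\mathbb E\Big[\Big|\sum_iq_ig_i\Big|\;\Big|\;\mathcal G\Big]\ge\frac{\big(\sum_i(1+n_i)g_i^2\big)^{1/2}}{4\sqrt2\,n}\ge\frac1{4\sqrt n}\,\mathbb E\Big[\Big(\sum_iq_ig_i^2\Big)^{1/2}\;\Big|\;\mathcal G\Big].$$
Summing over $c$,
$$\mathbb E\sum_c\Big(\sum_iq_ig_i(c)^2\Big)^{1/2}\le4\sqrt n\;\mathbb E\,\mathsf{Disc}(\hat K;\mu').\tag{6}$$

**Step 3: transfer to $\bar K$.** Apply Lemma 2 to $\varphi_c=\bar K(z|\cdot)|h_y|$, obtaining nonrandom functions $\psi_c$. By (5),
$$\rho_n(\bar K;\mu)\le\sum_c\mathbb E_\mu[\varphi_c\psi_c]=\mathbb E\sum_{c,i}q_i\,|g_i(c)|\,\psi_c(\xi_i).\tag{7}$$
Let $S_c=n\sum_iq_i\psi_c(\xi_i)^2$. Writing $q_i=E_i/\sum_lE_l$ shows that $S_c$ is the conditional mean of $\sum_iE_i\psi_c(\xi_i)^2$ given $(q,\xi)$. Hence
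$$\mathbb Ee^{S_c/2}\le\Big(\mathbb E_\mu\frac1{1-\psi_c^2/2}\Big)^n\le(1+\mathbb E_\mu\psi_c^2)^n\le e.$$
It follows that $\Pr(\max_cS_c>L)\le Ne^{1-L/2}=1/n$. On that event, the sum in (7) is at most $B$. Off it, Cauchy–Schwarz bounds the sum by $\sqrt{L/n}\sum_c(\sum_iq_ig_i(c)^2)^{1/2}$. Now (6) proves Theorem 2. $\square$

**Corollary 1.** Theorem 2 gives $\mathsf T_n(\mu)\le(1+4\sqrt L)\,\mathbb E\Psi(\hat K;\mu')+B/n$, which implies the lower bound.

For the upper bound, fix $K$ and note that $\mathbb Eq_i^2\le2/n^2$. We have three estimates.

- Symmetrization given $q$, followed by Jensen's inequality, yields $\mathbb E\,\mathsf{Disc}(K;\mu')\le\mathsf{Disc}(K;\mu)+2\sqrt2\rho_n(K;\mu)$.
- Hoeffding's lemma given $q$ yields $\mathbb E\,\mathsf{Exc}(K;\mu')\le\mathsf{Exc}(K;\mu)+\mathbb E\sqrt{2|q|^2\log(J+1)}\le\mathsf{Exc}(K;\mu)+2s_n$.
- The counts $n_i$ have mean one and are independent of the $\xi_i$, so Jensen's inequality yields $\mathbb E\rho_n(K;\mu')\le\rho_n(K;\mu)$.

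Apply Theorem 1 to $\mu'$ and $K$, average over $\mu'$, and take the infimum over $K$. $\square$

Finally, let $\pi'$ be the law of $(A,Y)$ under $\mu'$. Using its group proportions changes $\mathsf{Disc}$ by at most
$$\frac12\sum_{a,y}\Big|\frac{\pi'(a,y)}{b(a|y)}-\pi'(y)\Big|\le2B\|\pi'-\pi\|_1.$$
This has mean at most $4B\sqrt{k/n}$, because $\mathrm{Var}\,\pi'(a,y)\le2\pi(a,y)/n$.

## D Proof of the Upper Bound in Theorem 3

Constants $C$ depend only on $k$ and $\gamma$, and $\Delta_k$ is the probability simplex. The next lemma is a form of Dudley's polytope approximation [25].

**Lemma 3.** *Every finite family of vectors $\ell_z\in[-1,1]^k$ has a subfamily of size at most $C\varepsilon^{-(k-1)/2}$ that attains $\min_z\langle\ell_z,p\rangle$ to within $\varepsilon$ for every $p\in\Delta_k$.*

*Proof.* Let $\ell(p)$ be a minimizer at $p$, and let $s(p)$ be its projection onto the vectors with zero sum. The points $p-s(p)$ lie in a bounded set of dimension $k-1$. Choose a $2\sqrt\varepsilon$-net among them and keep the corresponding vectors. If $p'$ represents $p$ in this net, optimality at $p'$ gives
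$$\langle\ell(p')-\ell(p),p\rangle\le\langle s(p')-s(p),p-p'\rangle\le\tfrac14\,|s(p')-s(p)+p-p'|^2\le\varepsilon.\qquad\square$$

**Step 1: few mixed tasks with small menus.** For $w\in\Delta_J$, put
$$\ell_{w,z}(y)=\sum_jw_j\big(d_j(z,y)-D_j\big),\qquad H_w(p)=\min_z\langle\ell_{w,z},p\rangle.$$
Bronshtein's theorem [23, Corollary 2.7.10] states that uniformly bounded, uniformly Lipschitz concave functions on $\Delta_k$ have sup-norm $\varepsilon$-entropy at most $C\varepsilon^{-(k-1)/2}$. (Covers of this kind are also used in [16].) So, for some $m\le C\varepsilon^{-(k-1)/2}$, the following hold.

- There is a set $\Omega\subseteq\Delta_J$ with $\log|\Omega|\le m$ such that each $H_w$ is uniformly within $\varepsilon$ of some $H_\omega$ with $\omega\in\Omega$.
- For each $\omega\in\Omega$, Lemma 3 gives a menu $\mathcal Z_\omega\subseteq\mathcal Z$ of size at most $m$.

Let $K^*$ have $\mathsf{Disc}=\mathsf{Exc}=0$, with output $Z$. Replace $Z$ by the best item $Z'\in\mathcal Z_\omega$ for the posterior $P_{Y|Z}$. The resulting processor $K_\omega^*$ is exactly fair, and
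$$\mathbb E\,\ell_{\omega,Z'}(Y)\le\mathbb EH_\omega(P_{Y|Z})+\varepsilon\le\mathbb E\,\ell_{\omega,Z}(Y)+\varepsilon\le\varepsilon.$$

**Step 2: learning each mixed task.** Use $n$ samples to obtain $\hat h$ from Lemma 1. Condition on them, and put $\zeta=\mathbb E_\mu\|h-\hat h\|_1$. A further $n$ samples are shared by all $\omega$.

Fix $\omega$. For $z\in\mathcal Z_\omega$, let $G(z,x)$ have entries $1\{z'=z\}\hat h_y(x)$, indexed by $(z',y)$, and a last entry $\langle\ell_{\omega,z},p(x)\rangle-\varepsilon$. Then $\|G\|_1\le B+2$. Let $\Lambda=[-1,1]^{\mathcal Z_\omega\times[k]}\times[0,1]$ and $F(v)=\max_{\lambda\in\Lambda}\langle\lambda,v\rangle$. For any processor into $\mathcal Z_\omega$, the number $F(\mathbb EG(Z,X))$ is within $\zeta$ of
$$\mathsf{Disc}+\big(\mathbb E\,\ell_{\omega,Z}(Y)-\varepsilon\big)_+.$$

Run projected online gradient ascent on $\Lambda$. In round $t$, use the map $z_t(x)=\arg\min_z\langle\lambda_t,G(z,x)\rangle$ and the gain vector $G_t=G(z_t(X_t),X_t)$. The diameter of $\Lambda$ is at most $C\sqrt m$, so the regret is at most $C\sqrt{mn}$. With $G_t^*=\sum_zK_\omega^*(z|X_t)G(z,X_t)$, this gives
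$$F\Big(\sum_tG_t\Big)\le\sum_t\langle\lambda_t,G_t^*\rangle+C\sqrt{mn},\qquad\mathbb E_{t-1}\langle\lambda_t,G_t^*\rangle\le\zeta.$$

Let $\hat K_\omega$ be the uniform mixture of the maps $z_t$. Under it, $\mathbb EG(Z,X)=\frac1n\sum_t\mathbb E_{t-1}G_t$. Let $M_\omega$ be its law of $(Z,Y)$, and put $\hat M_\omega(z,y)=\frac1n\sum_t1\{z_t(X_t)=z\}p_y(X_t)$. Consider, for all $\omega$, the following martingale sums:

- $\sum_t\langle\lambda_t,G_t^*-\mathbb E_{t-1}G_t^*\rangle$;
- $\sum_t\langle\lambda,\mathbb E_{t-1}G_t-G_t\rangle$, for each vertex $\lambda$ of $\Lambda$;
- $n\langle\sigma,\hat M_\omega-M_\omega\rangle$, for each sign vector $\sigma$.

There are at most $e^{Cm}$ of them, with increments bounded by $C$. By (M), there is a random $\tau\ge0$ with $\mathbb E\tau\le C\sqrt{m/n}$ such that, for all $\omega$,
$$\mathsf{Disc}(\hat K_\omega)\le\tau,\qquad\mathbb E_{M_\omega}\ell_{\omega,Z}(Y)\le\varepsilon+\tau,\qquad\|\hat M_\omega-M_\omega\|_1\le\tau.$$

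**Step 3: one processor for all tasks.** Consider the finitely many processors $T\circ\hat K_\omega$, where $T:\mathcal Z_\omega\to\mathcal Z$. Every mixture of them has $\mathsf{Disc}\le\tau$, by convexity and data processing.

Given $w\in\Delta_J$, take its approximant $\omega$. Let $T$ choose the best symbol for $w$ at each posterior under $M_\omega$. For this processor,
$$\sum_jw_j(\mathbb Ed_j-D_j)=\mathbb EH_w(P_{Y|Z})\le\mathbb EH_\omega(P_{Y|Z})+\varepsilon\le2\varepsilon+\tau.$$
By the minimax theorem, one mixture has $\mathsf{Exc}\le2\varepsilon+\tau$.

The learner outputs the mixture that minimizes $\mathsf{Exc}$ as estimated from the $\hat M_\omega$. Its true excess distortion is at most $2\varepsilon+3\tau$. Take $n=Cm/\delta^2$, so that $\mathbb E\tau\le\delta\le\varepsilon$, and replace $(\varepsilon,\delta)$ by $(\varepsilon/5,\delta/5)$. $\square$

## E Proof of the Lower Bound in Theorem 3

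We show that an accurate release must reveal which of $m$ inputs occurred. An argument of Assouad type then shows that such a release cannot be balanced between the groups with fewer than order $m/\delta^2$ samples.

Put $\theta=16\delta$ and $r^2=3\cdot10^5\,\varepsilon/\sqrt k$. For small $c_0$ we have $\theta\le\frac12$ and $N_0:=(\pi ekr^2)^{-(k-1)/2}\ge7$.

**Step 1: a packing.** Let $Q=\{v\in\mathbb R^k:\sum_yv_y=0,\ |v_y|\le1/k\}$. Its points have $|v|\le1/\sqrt k$. A central hyperplane section of the unit cube has volume at least one [26], so $Q$ has volume at least $(2/k)^{k-1}$. A ball of radius $r$ in dimension $k-1$ has volume at most $(2\pi er^2/(k-1))^{(k-1)/2}$.

Take a maximal $r$-separated subset of $Q\setminus\{0\}$ that is closed under negation. Together with $0$, it is an $r$-cover of $Q$, so it has at least $N_0-1$ points. After deleting at most one pair $\{v,-v\}$, we have a set $\mathcal V$ whose size $m\ge N_0/2$ is divisible by four.

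Split $\mathcal V$ into $m/4$ blocks of two such pairs. Let $i(v)$ be the block of $v$. Let $\chi(v)=1$ on one pair of each block and $\chi(v)=-1$ on the other.

**Step 2: distributions and tasks.** Let $X=(V,A)$ with $A$ uniform, and let $\Pr(Y=y\mid V=v,A)=1/k+v_y$. For $\sigma\in\{\pm1\}^{m/4}$, define $\mu_\sigma$ by
$$\Pr(V=v\mid A=1)=\frac1m,\qquad\Pr(V=v\mid A=0)=\frac{1+\theta\sigma_{i(v)}\chi(v)}m.$$
The points $v$ and $-v$ have equal mass, so $Y$ is uniform and independent of $A$.

There is one task for each $s\in\{\pm1\}^k$ and each $t$ in a finite $\varepsilon$-net of $I=[-4/\sqrt k,4/\sqrt k]$. Rejecting has distortion $\frac12$. Accepting has distortion
$$\frac12-\frac1{10}\Big(s_Y-\frac1k\sum_ys_y-t\Big)\in[0,1].$$
Let $\phi_{s,t}(v)=(\langle s,v\rangle-t)_+\in[0,4]$, and let $\bar\phi_{s,t}$ be its average over $\mathcal V$. The least distortion attainable from a release $Z$ is $\frac12-\frac1{10}\mathbb E\phi_{s,t}(\bar V)$, where $\bar V=\mathbb E[V|Z]$. Set the budget to $\frac12-\frac{1-\theta}{10}\bar\phi_{s,t}$.

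Every $\mu_\sigma$ is admissible. Indeed, on input $(v,a)$, release $v$ with probability $(1-\theta)/(m\Pr(V=v|A=a))$, and release an erasure otherwise. Then $(Z,Y)$ is independent of $A$. Rejecting erasures, and accepting $v$ when $\langle s,v\rangle>t$, meets every budget. Formally, $\mathcal Z$ is the set of vectors of decisions, one per task. The argument below allows any finite alphabet.

Suppose a learner achieves $(\varepsilon,\delta)$ with $n\le m/(64\theta^2)$. Draw $\sigma$ uniformly.

**Step 3: accuracy forces decodability.** Fix $\sigma$ and $\hat K$. For every task,
$$\mathbb E\phi_{s,t}(\bar V)\ge(1-\theta)\bar\phi_{s,t}-10\,\mathsf{Exc},\qquad\mathbb E\phi_{s,t}(V)\le(1+\theta)\bar\phi_{s,t}.$$
Let $\Phi$ be the average of $\phi_{s,t}$ over uniform $s$ and uniform $t\in I$. Since $\phi_{s,t}$ is $1$-Lipschitz in $t$,
$$\mathrm{gap}:=\mathbb E\Phi(V)-\mathbb E\Phi(\bar V)\le8\theta+2\varepsilon+10\,\mathsf{Exc}.$$
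The mean of $\mathrm{gap}$ over $\sigma$ and $\hat K$ is therefore at most $140\varepsilon$.

The function $\Phi$ has a Lipschitz gradient. Along any segment in $Q$ with direction $a$, its second derivative at almost every point $v$ is
$$\frac{\sqrt k}8\,\mathbb E_s\Big[\langle s,a\rangle^2\,1\{|\langle s,v\rangle|<4/\sqrt k\}\Big]\ge\frac{\sqrt k}8\Big(1-\frac{\sqrt3}4\Big)|a|^2\ge\frac{\sqrt k}{16}|a|^2.$$
Here we used Cauchy–Schwarz, $\mathbb E\langle s,a\rangle^4\le3|a|^4$, and Chebyshev's bound $\Pr(|\langle s,v\rangle|\ge4/\sqrt k)\le1/16$. Hence $\mathrm{gap}\ge\frac{\sqrt k}{32}\mathbb E|V-\bar V|^2$. By Markov's inequality, the point of $\mathcal V$ nearest to $\bar V$ differs from $V$ with probability at most $128\,\mathrm{gap}/(\sqrt k\,r^2)$.

Write $K_0(z|v)=\hat K(z|v,0)$, and let
$$\mathrm{err}=1-\frac1m\sum_z\max_vK_0(z|v)$$
be the least error in decoding a uniform input of $K_0$. Each input $(v,0)$ has probability at least $1/(4m)$, so $\mathrm{err}\le512\,\mathrm{gap}/(\sqrt k\,r^2)$. By the choice of $r$, $\mathbb E\,\mathrm{err}\le\frac14$.

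**Step 4: decodability forces discrimination.** Since $Y$ is independent of $A$, convexity gives
$$\mathsf{Disc}(\hat K)\ge\mathrm{TV}(P_{Z|A=0},P_{Z|A=1})=\frac12\sum_z\Big|\beta_z+\frac\theta m\sum_i\sigma_ia_{z,i}\Big|.\tag{8}$$
Here $\beta_z$ depends only on $\hat K$, and $a_{z,i}=\sum_{v:i(v)=i}\chi(v)K_0(z|v)$.

Let $i_z$ be the block of a maximizer of $K_0(z|\cdot)$. Then $|a_{z,i_z}|\ge2\max_vK_0(z|v)-\sum_vK_0(z|v)$. So the numbers $S_i=\sum_{z:i_z=i}|a_{z,i}|$ satisfy
$$0\le S_i\le4,\qquad\mathbb E\sum_iS_i\ge m(1-2\,\mathbb E\,\mathrm{err})\ge m/2.$$

The likelihood factorizes over blocks. Hence the $\sigma_i$ are independent given the sample and the learner's randomness. Let $\zeta_i\le\frac12$ be the smaller of the two posterior probabilities of $\sigma_i$. Under the posterior, $\mathbb E|\beta+\sigma_ia|\ge2\zeta_i|a|$ for all real $\beta$ and $a$. Apply this to $\sigma_{i_z}$ in each term of (8):
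$$\mathbb E\,\mathsf{Disc}(\hat K)\ge\frac\theta m\,\mathbb E\sum_i\zeta_iS_i\ge\frac\theta m\Big(\frac m4-4\sum_i\mathbb E\big[\tfrac12-\zeta_i\big]\Big).$$

Flipping one $\sigma_i$ changes the law of one sample by a Kullback–Leibler divergence of $\frac{2\theta}m\log\frac{1+\theta}{1-\theta}\le8\theta^2/m$. By Pinsker's inequality and convexity, the laws of the sample given $\sigma_i=\pm1$ are within $2\theta\sqrt{n/m}\le\frac14$ in total variation. Thus $\mathbb E[\frac12-\zeta_i]\le\frac18$. As there are $m/4$ blocks,
$$\mathbb E\,\mathsf{Disc}(\hat K)\ge\theta/8=2\delta,$$
a contradiction. Therefore $n>m/(64\theta^2)\ge N_0/(2^{15}\delta^2)$, which is the claimed bound. $\square$

## F Proof of Theorem 4

**Upper bound.** Except with probability $O(\varepsilon)$, each value of $(A,Y)$ supplies four independent batches of size $n'\ge d\varepsilon^{-2}+\varepsilon^{-5/2}$. Each step below uses a fresh batch. We write $O(\varepsilon)$ for a nonnegative error, uniform in $t$, whose mean is $O(\varepsilon)$. Steps 1–3 are run within each group $a$, with costs computed in that group.

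*Step 1.* Take a grid $t_1<\dots<t_G$ of $[0,1]$ with mesh at most $\varepsilon$ and $G=O(1/\varepsilon)$. Empirical risk minimization over $\mathcal F$ and the constant rules gives classifiers $f_i$ with $\mathrm{cost}_{t_i}(f_i)\le\min_{\mathcal O_a}\mathrm{cost}_{t_i}+O(\varepsilon)$.

*Step 2.* We merge the $f_i$ into one score, by a construction in the style of omniprediction [15, 27]. Given positive weights $w\in\Delta_G$ and an input $x$, let $\kappa(x)=(1,\dots,1,\ast,0,\dots,0)\in[0,1]^G$ satisfy $\sum_iw_i\kappa_i=\sum_iw_if_i(x)$. This vector places its mass on the smallest $t_i$, so
$$\sum_iw_it_i(\kappa_i-f_i)=\sum_iw_i(1-t_i)(f_i-\kappa_i)\le0.\tag{9}$$
Run Hedge for $n'$ rounds. In each round, draw a negative example $x$ and a positive example $x'$, and give expert $i$ the gain
$$t_i\big(\kappa_i(x)-f_i(x)\big)+(1-t_i)\big(f_i(x')-\kappa_i(x')\big)\in[-1,1].$$
By (9), the weighted gain is never positive.

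Define a randomized score $S\in\{0,\dots,G\}$ by letting $\Pr(S\ge i\mid x)$ be the average of $\kappa_i(x)$ over the rounds. The regret bound and (M) show that $\mathrm{cost}_{t_i}(1\{S\ge i\})\le\mathrm{cost}_{t_i}(f_i)+O(\varepsilon)$ for all $i$, because $\sqrt{\log G/n'}=O(\varepsilon)$.

*Step 3.* Estimate the error pairs of all thresholds of $S$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the uniform error is $O(\varepsilon)$. Apply Lemma 3 to the estimated pairs, with $p=(t,1-t)$. This selects $O(\varepsilon^{-1/2})$ thresholds. Let $U_a$ be $S$ binned at them. Costs are $1$-Lipschitz in $t$, so for every $t$ some test of $U_a$ has cost at most $\min_{\mathcal O_a}\mathrm{cost}_t+O(\varepsilon)$.

*Step 4.* Estimate the laws of $U_a$ given $Y=0$ and given $Y=1$. The $\ell_1$ error is $O(\varepsilon^{-1/4}/\sqrt{n'})=O(\varepsilon)$. Let $\hat{\mathcal O}_a$ be the set of error pairs of all tests under the estimated laws. It is a convex polygon in $[0,1]^2$ that is symmetric about $(\frac12,\frac12)$ and contains the segment $\Sigma$ from $(0,1)$ to $(1,0)$.

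Choose $\tau=O(\varepsilon)$ that bounds the $\ell_1$ errors and satisfies $\min_{\hat{\mathcal O}_a}\mathrm{cost}_t\le\min_{\mathcal O_a}\mathrm{cost}_t+\tau$ for all $a$ and $t$.

The intersection $\hat{\mathcal O}=\hat{\mathcal O}_0\cap\hat{\mathcal O}_1$ is a polygon of the same kind. It is the error region of a finite experiment with one symbol for each edge of its lower boundary. Blackwell's theorem for two hypotheses [28] states that an experiment can be garbled into any experiment whose error region is contained in its own. So there are channels $T_a$ taking both estimated experiments to this common one. Release $Z=T_A(U_A)$. Then $\mathsf{Disc}\le\tau$.

Let $o\in\mathcal O_0\cap\mathcal O_1$ and $o'=o+(\tau,\tau)$. By the minimax theorem, each $\hat{\mathcal O}_a$ contains a point $o_a\le o'$, coordinatewise. If the coordinates of $o'$ sum to at least one, some point of $\Sigma$ lies below $o'$. Otherwise $o'$ lies in the convex hull of $o_a$ and $\Sigma$ for both $a$, so $o'\in\hat{\mathcal O}$. In either case, $\min_{\hat{\mathcal O}}\mathrm{cost}_t\le\mathrm{OPT}(t)+\tau$.

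Let $W_t$ be the optimal test for the common experiment. Its true cost is at most $\mathrm{OPT}(t)+2\tau$. Rescaling $\varepsilon$ completes the upper bound.

**Lower bound.** Use the distributions of Appendix E with $k=2$ and $\delta=\varepsilon$. Let $\mathcal F$ consist of the thresholds of $\Pr(Y=1|V)$, a class of VC dimension one.

For each task there, one of two cases holds. Either a constant decision is optimal, and it meets the budget. Or, after possibly exchanging the two decisions, the distortion is a constant plus a multiple in $[0,1]$ of some $\mathrm{cost}_t$. In the second case, the best test of the exactly fair release meets the budget. By the Neyman–Pearson lemma, its error pair can be taken in $\mathcal O_0\cap\mathcal O_1$. The guarantee of Theorem 4 therefore implies $\mathbb E\,\mathsf{Exc}\le\varepsilon$, and Appendix E gives $n=\Omega(\varepsilon^{-5/2})$.

For $d\ge2$, take two identical groups and $t=\frac12$. The standard agnostic lower bound [29] gives $n=\Omega(d\varepsilon^{-2})$. In that construction, pair the shattered points and give each pair opposite label biases, so that labels are balanced and $\mathrm{cost}_{1/2}$ is the error probability. $\square$
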